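# An Almost-Linear Time Deterministic Algorithm for Certified Exact Community Recovery in the Logarithmic-Degree Stochastic Block Model

Claude

*Autonomous unpublished manuscript*

## Abstract

Power iterations recover the communities of a stochastic block model quickly, but unlike semidefinite programming they do not prove that their answer is optimal. We show that such a proof can be obtained at almost the same asymptotic cost. For every fixed $K\ge2$ and $\varepsilon>0$, we give a deterministic algorithm that runs in $O((m+n)n^{\varepsilon})$ time on any graph with $n$ vertices and $m$ edges. It either declares failure or returns the unique minimum-cut partition into $K$ equal parts. Suppose that the graph has $K$ equal planted communities, with edge probabilities $\alpha\log(n)/n$ inside and $\beta\log(n)/n$ across them, for fixed $\alpha>\beta>0$. Then the algorithm returns these communities with probability tending to one whenever $\sqrt\alpha-\sqrt\beta>\sqrt K$, which is the information-theoretic limit. The main tool is a deterministic substitute for the randomly started power method. Given a symmetric matrix $\boldsymbol W$ with absolute row sums at most one and $\delta\in[1/n,1/2]$, it either finds $\boldsymbol y\neq\boldsymbol 0$ with $\|\boldsymbol W\boldsymbol y\|\ge\delta\|\boldsymbol y\|$ or proves that $\|\boldsymbol W\|\le\delta^{c}$, where $c>0$ depends only on $\varepsilon$. All running-time and success guarantees are asymptotic in $n$.

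## 1. Introduction

The stochastic block model (SBM) is the standard setting for comparing community detection methods. In its symmetric form, $n$ vertices are divided into $K$ equal communities. Two vertices are adjacent with probability $p=\alpha\log(n)/n$ if they share a community, and with probability $q=\beta\log(n)/n$ otherwise. For fixed $K$, exact recovery is possible when $\sqrt\alpha-\sqrt\beta>\sqrt K$ and impossible when the inequality is reversed (Mossel et al., 2014; Abbe & Sandon, 2015; Abbe et al., 2016; Hajek et al., 2016b).

Both semidefinite programs (SDPs) and fast iterative methods reach this limit. For $K=2$, Wang et al. (2020) reach it in $O(n\log^2n)$ time by running the power method from a random vector and then a generalized power method. The SDP, however, also produces a *certificate* that its answer is the maximum likelihood (ML) partition of the given graph. This certificate is valid even if the graph was not drawn from the model. The guarantee for the iterative method says nothing in that case.

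Bandeira (2016) asked whether speed and certification can be combined. He called an algorithm *probably certifiably correct* if it never certifies a non-optimal solution and, with high probability over the input, finds and certifies an optimal one. His algorithm for the SBM ends with an eigenvalue check, and he left open whether certification can be done in quasi-linear time. The difficulty is that a run of the power method proves only a lower bound on a spectral norm, whereas a certificate needs an upper bound. In this paper we obtain certified recovery at the information-theoretic limit, deterministically, with a time exponent arbitrarily close to one.

### 1.1. Related Works

Encode a labeling by a matrix $\boldsymbol H\in\{0,1\}^{n\times K}$ with a single one in each row. Call it *balanced* if all its columns sum to $s=n/K$. For an adjacency matrix $\boldsymbol A$, the ML problem is

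$$\max\{\operatorname{tr}(\boldsymbol H^T\boldsymbol A\boldsymbol H):\ \boldsymbol H\text{ is a balanced labeling}\}.\tag{1}$$

This is the NP-hard minimum $K$-section problem. Spectral certificates for it go back to Boppana (1987). SDP certificates that reach the threshold were given by Hajek et al. (2016a;b) and Bandeira (2018). The fast algorithms of Abbe & Sandon (2015) and Wang et al. (2020; 2021) provide no certificate.

A spectral certificate can be checked quickly by randomly started power or Lanczos iterations (Kuczyński & Woźniakowski, 1992). Bandeira (2016) suggested this, and Iguchi et al. (2017) developed it for $k$-means. Such a check can accept a false claim with small probability. The usual deterministic check iterates from all $n$ coordinate vectors and takes $\tilde O(n^2)$ time on our graphs. Bhattacharjee et al. (2024) combine this kind of derandomization with sparsification and obtain roughly quadratic time for bounded-entry matrices. Li & Vaughn (2026) give deterministic spectral sparsification in almost-linear time for dense graphs.

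For sparse graphs, Chuzhoy et al. (2020) certify expansion deterministically in almost-linear time, but lose at least a polylogarithmic factor in conductance. The certificates for (1) need much more precision: the noise must be shown to have norm at most an arbitrarily small fraction of the degree. To our knowledge, no error-free certification procedure with running time $n^{2-\Omega(1)}$ was known at the threshold, even for $K=2$.

Our construction uses several known ideas:

- Combining objects whose addresses agree in one more digit comes from Blum et al. (2003).
- Alternating squaring with degree reduction follows Rozenman & Vadhan (2005). A recursion over vertex blocks appears in Chuzhoy et al. (2020).
- Signings of small norm were studied by Bilu & Linial (2006), and short cycles were used for sparsification by Chu et al. (2018).
- We use pessimistic estimators (Raghavan, 1988), bit-by-bit rounding (Lovász et al., 1986), and refinement of a partition along a witness (Frieze & Kannan, 1999).

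O'Donnell & Schramm (2019) also turn a strong spectral bound into a weaker bound with a local proof, in the setting of linear programming hierarchies.

### 1.2. Our Contribution

We prove the following for every fixed $\varepsilon>0$ and $K\ge2$.

(i) There is a deterministic spectral test for all symmetric matrices with absolute row sums at most one. For $\delta\in[1/n,1/2]$, it finds a vector stretched by at least $\delta$ or proves that the norm is at most $\delta^{c(\varepsilon)}$. Its running time is within a factor $O(n^\varepsilon)$ of linear.

(ii) Built on this test, there is a deterministic algorithm that never returns a non-optimal solution of (1), on any graph. In the logarithmic-degree symmetric SBM above the threshold, it returns the planted partition with high probability in $\tilde O(n^{1+\varepsilon})$ time. It does not need to know $\alpha$ or $\beta$.

The test repeatedly squares the matrix and discards the entries between different blocks of indices, until only a diagonal matrix remains. The Cauchy–Schwarz inequality shows that a large eigenvalue survives every step, wherever its eigenvector lies. A second use of the same inequality lets us keep the matrices sparse without randomness.

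Section 2 states the results. Section 3 develops the ingredients of the test, and Section 4 analyzes the recovery algorithm. Section 5 completes the proofs.

**Notation.** We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_F$ for the Frobenius norm, and $\boldsymbol E_n$ for the all-one matrix. If the absolute row sums of $\boldsymbol M$ are at most $r_1$ and its absolute column sums are at most $r_2$, then Schur's bound gives

$$\|\boldsymbol M\|\le\sqrt{r_1r_2}.\tag{2}$$

We call $\boldsymbol M$ *normalized* if we can take $r_1=r_2=1$.

Time is measured on a random access machine with $O(\log n)$-bit words, and $\tilde O$ hides powers of $\log n$. A sparse input matrix is a list of nonzero entries over a common denominator. All input integers have $O(\log n)$ bits. All arithmetic is exact, on integers of polylogarithmic length. Constants may depend on $\varepsilon$ and $K$. In statements about the SBM, they may also depend on $\alpha$ and $\beta$.

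## 2. Main Results

**Model 1.** *Fix $K\ge2$ and $\alpha>\beta>0$. Let $K$ divide $n$, and let $\boldsymbol H^*$ be a balanced labeling. The symmetric matrix $\boldsymbol A$ has independent Bernoulli entries $a_{ij}$ for $i\le j$. Their mean is $p=\alpha\log(n)/n$ if $i$ and $j$ have the same label, and $q=\beta\log(n)/n$ otherwise.*

For $K=2$ this is the model of Wang et al. (2020). For an arbitrary graph, let $d$ be the largest row sum of $\boldsymbol A$, and put $\Lambda=(2K+1)d$.

Call a symmetric matrix $\boldsymbol T$ *admissible* if $|T_{ij}|\le Kd/n$ for all $i,j$, and $\boldsymbol T$ is constant on each $C_a\times C_{a'}$ for some partition $\{C_a\}$ of $[n]$ into at most $K$ parts. It is stored as this partition together with at most $K^2$ values. Our algorithm uses a subroutine $\mathrm{Test}(\boldsymbol T,\delta)$ that does one of two things:

- **(W)** it returns $\boldsymbol y\ne\boldsymbol 0$ with $\|(\boldsymbol A-\boldsymbol T)\boldsymbol y\|\ge\tfrac12\delta\Lambda\|\boldsymbol y\|$; or
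- **(B)** it reports, correctly, that $\|\boldsymbol A-\boldsymbol T\|\le2\delta^c\Lambda$.

Corollary 1 below provides this subroutine for all $n\ge n_0$, together with the constants $c$ and $n_0$. We enlarge $n_0$ so that the value of $\delta$ in Algorithm 1 lies in $[1/\log n,1/2]$.

The *margin* of a labeling $\boldsymbol H$ with labels $h(i)$ is

$$\mu(\boldsymbol H)=\min_{i}\ \min_{a\ne h(i)}\big[(\boldsymbol A\boldsymbol H)_{i,h(i)}-(\boldsymbol A\boldsymbol H)_{ia}\big].$$

---

**Algorithm 1** Certified Exact Recovery

**Input:** $\boldsymbol A$, $K$, $\varepsilon$. If $n<n_0$, $K\nmid n$, or $d=0$, return FAIL. Set $s=n/K$ and $\delta=1/\lceil(\log_2n)^{1/(4K)}\rceil$.

**Stage 1.** Start from the partition with a single part. Repeat the following $K-1$ times.

1. Let $\boldsymbol\Pi$ be the orthogonal projection onto the vectors that are constant on each part. Put $\boldsymbol T=\boldsymbol\Pi\boldsymbol A\boldsymbol\Pi$.
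2. Run $\mathrm{Test}(\boldsymbol T,\delta)$. In case (B), return FAIL. Otherwise put $\boldsymbol z=(\boldsymbol A-\boldsymbol T)\boldsymbol y$.
3. Sort each part by the values of $\boldsymbol z$ and cut it into runs of $s$ vertices. Among all pairs of consecutive runs within a part, choose one whose means differ the most. Split that part in two between these runs.

**Stage 2.** Label the $K$ parts. Repeat $\lceil\log_2n\rceil$ times: simultaneously give each vertex $i$ the smallest label $a$ that maximizes $(\boldsymbol A\boldsymbol H)_{ia}$.

**Stage 3.** If $\boldsymbol H$ is not balanced, return FAIL. Let $\hat p$ and $\hat q$ be the averages of $a_{ij}$ over ordered pairs with equal and unequal labels, respectively. Run $\mathrm{Test}(\boldsymbol T,\delta)$ with $\boldsymbol T=\hat q\boldsymbol E_n+(\hat p-\hat q)\boldsymbol H\boldsymbol H^T$. Return $\boldsymbol H$ if the outcome is (B), $\hat p\ge\hat q$, and $\mu(\boldsymbol H)>2(2K+1)\delta^c\Lambda$. Otherwise return FAIL.

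---

The size of every part is a positive multiple of $s$. Each $\boldsymbol T$ above therefore has entries in $[0,d/s]$ and is admissible.

**Theorem 1.** *Fix $K\ge2$ and $\varepsilon\in(0,1)$.*

*(a) On every graph with $n$ vertices and $m$ edges, the deterministic Algorithm 1 runs in $O((m+n)n^\varepsilon)$ time. If it returns a labeling, that labeling is the unique solution of (1) up to a permutation of the labels.*

*(b) Let $\boldsymbol A$ follow Model 1 with $\sqrt\alpha-\sqrt\beta>\sqrt K$. With probability $1-n^{-\Omega(1)}$, Algorithm 1 returns $\boldsymbol H^*$, up to a permutation of the labels, in $O(n^{1+\varepsilon}\log n)$ time.*

The subroutine comes from the next theorem, which makes no assumption on the distribution of its input.

**Theorem 2.** *For every $\varepsilon\in(0,1)$ there are $c\in(0,1]$, with $1/c$ an integer, and a deterministic algorithm with the following property for all sufficiently large $n$. The input is a symmetric normalized $n\times n$ matrix $\boldsymbol W$ with $m$ nonzero entries and a rational $\delta\in[1/n,1/2]$. In $O((m+n)n^\varepsilon)$ time, the algorithm either returns $\boldsymbol y\ne\boldsymbol 0$ with $\|\boldsymbol W\boldsymbol y\|\ge\delta\|\boldsymbol y\|$, or correctly reports that $\|\boldsymbol W\|\le\delta^c$.*

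**Corollary 1.** *Fix $K\ge1$ and $\varepsilon\in(0,1)$. There are $n_0$, a constant $c\in(0,1]$ with $1/c$ an integer, and a deterministic procedure $\mathrm{Test}$ with the following property. For every graph with $n\ge n_0$ vertices and $m\ge1$ edges, every admissible $\boldsymbol T$, and every rational $\delta\in[1/\log n,1/2]$, it achieves (W) or (B) in $O((m+n)n^\varepsilon)$ time.*

The certified bound tends to zero with $\delta$, and this is what allows us to reach the threshold. It also applies outside the SBM. Take a $d$-regular graph, $K=1$ and $\boldsymbol T=(d/n)\boldsymbol E_n$. Given any constant $\lambda>0$, choose a constant $\delta$ with $6\delta^c\le\lambda$. If all nontrivial eigenvalues have magnitude at most $\delta d$, then (W) is impossible. The procedure therefore proves that they have magnitude at most $\lambda d$.

## 3. Analysis of the Spectral Test

Throughout this section, $n$ is sufficiently large in terms of $\varepsilon$ alone.

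Let $b\ge2$ and $J$ be integers with $b^J\ge n$. Write each $i-1$, for $i\in[n]$, with $J$ digits in base $b$. A *level-$j$ block* is a class of indices that share their first $j$ digits. Thus $[n]$ is the only level-$0$ block, each block splits into at most $b$ blocks of the next level, and level-$J$ blocks are singletons.

We will use the following implication twice. For $h\ge1$ and $a_0,\dots,a_J\ge0$,

$$a_J\le\frac1h\ \text{ and }\ a_j\le\sqrt{2\Big(a_{j+1}+\frac1h\Big)}+\frac1{\sqrt h}\ \ (j<J)\quad\Longrightarrow\quad a_0\le5h^{-2^{-J}}.\tag{3}$$

To see this, put $x_j=h^{-2^{j-J}}$, so that $x_j\ge1/h$ and $x_j=\sqrt{x_{j+1}}$. If $a_{j+1}\le5x_{j+1}$, then $a_j\le(\sqrt{12}+1)x_j\le5x_j$.

The next lemma is proved in the appendix.

**Lemma 1.** *Consider at most $3n$ polynomials in signs $\xi_1,\dots,\xi_m$. Each is a sum of at most $N$ monomials $\pm\prod_{e\in X}\xi_e$ with $X\ne\emptyset$, and each variable occurs in at most $R$ monomials of each polynomial. Monomials are counted with multiplicity, and $N,R\le n^{O(1)}$. One can deterministically choose the signs so that every polynomial has magnitude $O(\sqrt{NR\log n})$. The time is $\tilde O(m+n+\text{total length of the polynomials})$.*

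We now use this lemma to control a spectral norm. The idea is to construct $n$ explicit polynomials whose smallness forces the norm to be small.

**Proposition 1.** *For every $\varepsilon\in(0,1)$ there is $\kappa>0$ with the following property. Suppose we are given $m$ positions $e$ of an $n\times n$ matrix, each with a sign $\sigma_e$. Suppose each row and column contains at most $\Delta$ of them, where $n^\varepsilon\le\Delta\le n^3$. In $\tilde O((m+n)n^\varepsilon)$ time, one can deterministically find signs $\xi_e$ such that:*

*(i) the matrix with entries $\xi_e$ at these positions and zeros elsewhere has norm at most $n^{-\kappa}\Delta$;*

*(ii) the sum of $\sigma_e\xi_e$ over any row or column has magnitude at most $n^{-\kappa}\Delta$.*

*Proof.* Put

$$J=\lceil4/\varepsilon\rceil,\qquad b=\lceil n^{1/J}\rceil,\qquad g=\lfloor n^{\varepsilon/(8J)}\rfloor,\qquad \Delta_j=\Delta g^j.$$

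A *term* is a triple $(u,v,X)$ consisting of a row $u$, a column $v$, and a set $X$ of positions. Write $\xi^X=\prod_{e\in X}\xi_e$. Before choosing any signs, we build multisets of terms $\mathcal T_0,\dots,\mathcal T_J$ with three properties:

1. In every term of $\mathcal T_j$, the indices $u,v$ lie in one level-$j$ block and $|X|=2^j$.
2. Each row and each column has at most $\Delta_j$ terms of $\mathcal T_j$.
3. Each position belongs to the sets of at most $(2g)^j$ terms of $\mathcal T_j$.

*Construction.* Let $\mathcal T_0$ contain $(u,v,\{e\})$ for each position $e=(u,v)$. Given $\mathcal T_j$, sort its terms into buckets according to their row and the level-$(j+1)$ block of their column. By property 1, each row has at most $b$ buckets.

By properties 1 and 3, the set of a term meets the sets of at most $(4g)^j$ terms, itself included. Hence, among any $g(4g)^j$ terms, a greedy scan finds $g$ whose sets are pairwise disjoint. Remove such *groups* from each bucket until fewer than $g(4g)^j$ terms remain in it.

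For every ordered pair of distinct members $(w,v,X)$ and $(w,v',X')$ of a group, put $(v,v',X\cup X')$ into $\mathcal T_{j+1}$. A grouped term is the first member of $g-1$ pairs and the second member of $g-1$ pairs. The three properties follow for $j+1$. Since $|\mathcal T_j|\le mg^j$, the construction takes $\tilde O(n+mg^{2J+1})$ time.

*A bound valid for all signs.* Define

$$\boldsymbol S_j=\sum_{(u,v,X)\in\mathcal T_j}\xi^X\boldsymbol e_u\boldsymbol e_v^T,\qquad a_j=\|\boldsymbol S_j\|/\Delta_j.$$

Split $\boldsymbol S_j=\boldsymbol S_j'+\boldsymbol S_j''$ into its grouped and ungrouped terms. By (2), and since $4^Jbg^2\le\Delta$,

$$\|\boldsymbol S_j''\|\le\sqrt{bg(4g)^j\Delta_j}=\Delta_j\sqrt{4^jbg/\Delta}\le\Delta_j/\sqrt g.$$

For a group $\Gamma$ and a vector $\boldsymbol y$, let $\ell_\Gamma=\sum_{(w,v,X)\in\Gamma}\xi^Xy_v$. A row contains at most $\Delta_j/g$ groups, so the Cauchy–Schwarz inequality gives

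$$\|\boldsymbol S_j'\boldsymbol y\|^2\le\frac{\Delta_j}g\sum_\Gamma\ell_\Gamma^2\le\frac{\Delta_j}g\big(\boldsymbol y^T\boldsymbol S_{j+1}\boldsymbol y+\Delta_j\|\boldsymbol y\|^2\big).$$

In the last step, the cross terms of the squares sum to $\boldsymbol y^T\boldsymbol S_{j+1}\boldsymbol y$, and property 2 bounds the remaining terms. Consequently, for every choice of signs,

$$a_j\le\sqrt{a_{j+1}+1/g}+1/\sqrt g.\tag{4}$$

*Choice of signs.* By property 1, $\boldsymbol S_J$ is diagonal. Apply Lemma 1 to its $n$ diagonal entries and the $2n$ sums in (ii), with $N=\Delta g^J$ and $R=(2g)^J$. All of them then have magnitude $O(g^J\sqrt{\Delta\log n})$. This is at most $\Delta/g$, because $g^{J+1}\le n^{\varepsilon/4}$ and $\sqrt\Delta\ge n^{\varepsilon/2}$.

In particular $a_J\le1/g$, so (3) and (4) give $a_0\le5g^{-2^{-J}}$. Both claims follow with $\kappa=\varepsilon2^{-J}/(9J)$. ∎

**Proposition 2.** *For every $\varepsilon\in(0,1)$ there are $\kappa\in(0,1)$ and a deterministic map $\mathrm{Sp}$ with the following property. If $\boldsymbol W$ is normalized and has $m$ nonzero entries, then $\mathrm{Sp}(\boldsymbol W)$ is computed in $\tilde O((m+n)n^\varepsilon)$ time and satisfies*

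$$\|\mathrm{Sp}(\boldsymbol W)-\boldsymbol W\|\le n^{-\kappa}.$$

*Moreover, $\mathrm{Sp}(\boldsymbol W)$ is normalized, vanishes wherever $\boldsymbol W$ does, and has a common denominator at most $n^\varepsilon$. In particular, it has at most $n^\varepsilon$ nonzero entries in each row and column.*

*Proof.* Let $\kappa'$ be the constant of Proposition 1 for $\varepsilon/2$. Put $\eta=n^{-\kappa'}$, $t_0=\lceil(\varepsilon/2)\log_2n\rceil$ and $t_1=\lceil2\log_2n\rceil$. First round every entry toward zero to a multiple of $2^{-t_1}$. By (2), the error has norm at most $1/n$.

We now process $t=t_1,t_1-1,\dots,t_0+1$. At the start of step $t$, all entries are multiples of $2^{-t}$, and all absolute row and column sums are at most $1+2\eta(t_1-t)\le2$. The odd multiples of $2^{-t}$ therefore occupy at most $\Delta=2^{t+1}$ positions in each row and column. Apply Proposition 1 to these positions, with $\sigma_e$ the sign of the entry, and add $2^{-t}\xi_e$ to entry $e$.

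All entries become multiples of $2^{-(t-1)}$. By (i), the change has norm at most $2\eta$. The absolute value of entry $e$ changes by exactly $2^{-t}\sigma_e\xi_e$. By (ii), each absolute row or column sum thus grows by at most $2\eta$, which maintains the invariant.

At the end, let $w\le1+2\eta t_1$ be the largest absolute row or column sum, and divide the matrix by $\max\{1,w\}$. This changes it by at most $2\eta t_1$ in norm. The common denominator is the integer $2^{t_0}\max\{1,w\}\le n^\varepsilon$. The total error is at most $1/n+4\eta t_1\le n^{-\kappa'/2}$. ∎

**Lemma 2.** *Let $\varepsilon,\kappa$ be as in Proposition 2. Let $\boldsymbol W_1,\dots,\boldsymbol W_k$ be normalized, with at most $m$ nonzero entries each and $k=O(\log n)$. In $\tilde O(mn^\varepsilon+n^{1+3\varepsilon})$ time, one can compute a normalized $\boldsymbol X$ with at most $n^\varepsilon$ nonzero entries in each row and column such that $\|\boldsymbol X-\boldsymbol W_1\cdots\boldsymbol W_k\|\le2kn^{-\kappa}$.*

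*Proof.* Start from $\boldsymbol X=\boldsymbol I$. For $i=1,\dots,k$, replace $\boldsymbol X$ by $\mathrm{Sp}(\boldsymbol X\,\mathrm{Sp}(\boldsymbol W_i))$. Each product is normalized and has at most $n^{1+2\varepsilon}$ nonzero entries. All factors have norm at most one, so the errors add. ∎

The last ingredient moves a matrix down one level of blocks. It transfers upper bounds and witness vectors back to the previous level.

**Lemma 3.** *Let $\boldsymbol X$ be normalized and block diagonal at level $j<J$, with at most $D$ nonzero entries per row. In $\tilde O(nD^2)$ time, one can compute a normalized positive semidefinite $\boldsymbol P$ that is block diagonal at level $j+1$ and has at most $nD^2$ nonzero entries, such that:*

*(i) $\|\boldsymbol X\|\le\sqrt{2\|\boldsymbol P\|}+b^{-1/2}$;*

*(ii) given $\vartheta>0$ and $\boldsymbol y\ne\boldsymbol 0$ with $\|\boldsymbol P\boldsymbol y\|\ge\vartheta\|\boldsymbol y\|$, one can compute in $\tilde O(nD^2)$ time a vector $\boldsymbol z\ne\boldsymbol 0$ with $\|\boldsymbol X\boldsymbol z\|^2\ge\vartheta b^{-2}\|\boldsymbol z\|^2$.*

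*Proof.* Cut each row of $\boldsymbol X$ into at most $b$ *pieces* by restricting it to the level-$(j+1)$ blocks. Regard the pieces as vectors in $\mathbb R^n$. Call a piece $\boldsymbol x$ *heavy* if $\|\boldsymbol x\|_1\ge b^{-2}$. For such a piece, let $\omega(\boldsymbol x)$ be the power of two in $[\|\boldsymbol x\|_1,2\|\boldsymbol x\|_1)$; this rounding keeps the common denominator short. Define

$$\boldsymbol P=\sum_{\boldsymbol x\text{ heavy}}\frac{\boldsymbol x\boldsymbol x^T}{\omega(\boldsymbol x)}.$$

The absolute sum of row $v$ of this symmetric matrix is at most $\sum_{\boldsymbol x}|x_v|\le\sum_w|X_{wv}|\le1$. The other structural claims are immediate.

(i) The pieces that are not heavy form a matrix with absolute row sums at most $1/b$ and absolute column sums at most one. By (2), its norm is at most $b^{-1/2}$.

Let $\boldsymbol X'$ consist of the heavy pieces. The weights $\omega(\boldsymbol x)$ in one row sum to at most $2$. Hence, for the heavy pieces of that row,

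$$\Big(\sum_{\boldsymbol x}\langle\boldsymbol x,\boldsymbol y\rangle\Big)^2\le2\sum_{\boldsymbol x}\frac{\langle\boldsymbol x,\boldsymbol y\rangle^2}{\omega(\boldsymbol x)}.$$

Summing over the rows gives $\|\boldsymbol X'\boldsymbol y\|^2\le2\boldsymbol y^T\boldsymbol P\boldsymbol y$, which proves (i).

(ii) Since $\boldsymbol P$ is block diagonal, the restriction $\boldsymbol y'$ of $\boldsymbol y$ to some level-$(j+1)$ block is nonzero and satisfies $\|\boldsymbol P\boldsymbol y'\|\ge\vartheta\|\boldsymbol y'\|$. Put $\boldsymbol z=\boldsymbol P\boldsymbol y'$ and $m_i=\boldsymbol y'^T\boldsymbol P^i\boldsymbol y'$. Hölder's inequality in an eigenbasis of $\boldsymbol P$ gives $m_2^3\le m_0m_3^2$. Therefore

$$\frac{\boldsymbol z^T\boldsymbol P\boldsymbol z}{\|\boldsymbol z\|^2}=\frac{m_3}{m_2}\ge\sqrt{\frac{m_2}{m_0}}\ge\vartheta.$$

The vector $\boldsymbol z$ is supported on one block. Its inner product with the piece of row $w$ in that block is $(\boldsymbol X\boldsymbol z)_w$, and it is orthogonal to all other pieces. As $1/\omega(\boldsymbol x)\le b^2$, we obtain $\boldsymbol z^T\boldsymbol P\boldsymbol z\le b^2\|\boldsymbol X\boldsymbol z\|^2$. ∎

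## 4. Analysis of the Recovery Algorithm

We begin with the optimality criterion of Stage 3, which holds for every graph. Like the SDP certificates of Hajek et al. (2016a;b), it compares degree margins with a spectral norm.

**Lemma 4.** *Let $\boldsymbol H$ be balanced, and let $\boldsymbol R=\boldsymbol A-\rho\boldsymbol E_n-\tau\boldsymbol H\boldsymbol H^T$ with $\rho\in\mathbb R$ and $\tau\ge0$. If $\mu(\boldsymbol H)>(2K+1)\|\boldsymbol R\|$, then $\boldsymbol H$ is the unique solution of (1) up to a permutation of the labels.*

*Proof.* Let $f$ be the objective in (1), and let $\boldsymbol H'$ encode a different balanced partition. Permute the labels of $\boldsymbol H'$ to maximize its agreement with $\boldsymbol H$. Let $t\ge1$ be the number of remaining disagreements. Put $\boldsymbol D=\boldsymbol H'-\boldsymbol H$ and $\boldsymbol N=\boldsymbol H^T\boldsymbol H'$.

We have $\boldsymbol E_n\boldsymbol D=\boldsymbol 0$, $\|\boldsymbol D\|_F^2=2t$, and $\langle\boldsymbol A\boldsymbol H,\boldsymbol D\rangle\le-\mu(\boldsymbol H)t$. The off-diagonal entries of $\boldsymbol H^T\boldsymbol D=\boldsymbol N-s\boldsymbol I$ are nonnegative with sum $t$. Its diagonal entries are nonpositive with sum $-t$. Thus $\|\boldsymbol H^T\boldsymbol D\|_F^2\le2t^2$, and

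$$\begin{aligned}f(\boldsymbol H')-f(\boldsymbol H)&=2\langle\boldsymbol A\boldsymbol H,\boldsymbol D\rangle+\tau\|\boldsymbol H^T\boldsymbol D\|_F^2+\operatorname{tr}(\boldsymbol D^T\boldsymbol R\boldsymbol D)\\&\le2t\big(-\mu(\boldsymbol H)+\tau t+\|\boldsymbol R\|\big).\end{aligned}\tag{5}$$

Next, $\boldsymbol N/s$ is doubly stochastic, so it is a convex combination of permutation matrices. By our choice of labels, every permutation matrix has inner product at most $n-t$ with $\boldsymbol N$. Hence $\|\boldsymbol N\|_F^2\le s(n-t)$, and

$$f(\boldsymbol H')-f(\boldsymbol H)\le\tau(\|\boldsymbol N\|_F^2-ns)+2n\|\boldsymbol R\|\le s\big(2K\|\boldsymbol R\|-\tau t\big).\tag{6}$$

If $\tau t>2K\|\boldsymbol R\|$, the right side of (6) is negative. Otherwise the right side of (5) is negative. ∎

We need only three standard properties of the random graph. The proof is in the appendix.

**Lemma 5.** *Let $\boldsymbol A$ follow Model 1 with $\sqrt\alpha-\sqrt\beta>\sqrt K$. There are constants $c_1,c_2,\gamma>0$ such that, with probability $1-n^{-\Omega(1)}$,*

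$$\|\boldsymbol A-\mathbb E\boldsymbol A\|\le c_1\sqrt{\log n},\qquad\mu(\boldsymbol H^*)\ge\gamma\log n,\qquad d\le c_2\log n.\tag{7}$$

Since $d\ge\mu(\boldsymbol H^*)$, the bounds (7) imply $\Lambda=\Theta(\log n)$. Everything below is deterministic given (7), so reusing the graph in different stages causes no difficulty.

**Proposition 3.** *If (7) holds and $n$ is sufficiently large, then Stage 1 does not fail. After a permutation of the labels, its output differs from $\boldsymbol H^*$ at $O(n/\sqrt{\log n})$ vertices.*

*Proof.* Put $\eta_j=\delta^{-j}/\sqrt{\log n}$, so that $\eta_j=O((\log n)^{-1/4})$ for $j\le K$. Let $\{C_a\}$ be the partition after $j$ rounds. We show by induction that there is a partition $\{C_a^*\}$ into unions of true communities such that $|C_a^*|=|C_a|$ and

$$t_j:=\sum_a|C_a\setminus C_a^*|=O(\eta_j^2n).$$

This is clear for $j=0$. Suppose that it holds for some $j<K-1$.

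*The test returns an informative vector.* Let $\boldsymbol\Pi^*$ be the projection associated with $\{C_a^*\}$. Corresponding unit indicator vectors of the two partitions are at distance at most $\sqrt{2t_j/s}$. Hence $\|\boldsymbol\Pi-\boldsymbol\Pi^*\|=O(\eta_j)$.

Let $\boldsymbol Q=\boldsymbol H^*\boldsymbol H^{*T}/s$ and $\nu=(p-q)s=\Theta(\log n)$. Then $\mathbb E\boldsymbol A=q\boldsymbol E_n+\nu\boldsymbol Q$, so

$$\mathbb E\boldsymbol A-\boldsymbol\Pi^*(\mathbb E\boldsymbol A)\boldsymbol\Pi^*=\nu(\boldsymbol Q-\boldsymbol\Pi^*).$$

For $\boldsymbol M=\boldsymbol A-\boldsymbol\Pi\boldsymbol A\boldsymbol\Pi$, it follows that

$$\|\boldsymbol M-\nu(\boldsymbol Q-\boldsymbol\Pi^*)\|\le2\|\boldsymbol A-\mathbb E\boldsymbol A\|+2\|\mathbb E\boldsymbol A\|\,\|\boldsymbol\Pi-\boldsymbol\Pi^*\|=O(\eta_j\log n).\tag{8}$$

There are fewer than $K$ parts, so $\boldsymbol Q-\boldsymbol\Pi^*$ is a nonzero projection. Thus $\|\boldsymbol M\|\ge\nu/2>2\delta^c\Lambda$ for large $n$, and the test must end in (W).

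Positive rescaling does not affect the split, so assume that $\boldsymbol z=\boldsymbol M\boldsymbol y$ has norm $\sqrt n$. Put $\boldsymbol v=\nu(\boldsymbol Q-\boldsymbol\Pi^*)\boldsymbol y$. By (W) and (8),

$$\|\boldsymbol z-\boldsymbol v\|=O(\eta_{j+1}\sqrt n).$$

The vector $\boldsymbol v$ is constant on each true community and sums to zero on each $C_a^*$. Its norm lies in $[\sqrt n/2,2\sqrt n]$, so $1/2\le\|\boldsymbol v\|_\infty\le2\sqrt K$. Therefore, in some $C_a^*$, two consecutive community values in sorted order differ by at least $1/(2K)$.

*The split is nearly correct.* Choose a permutation $\pi$ of $[n]$ that maps each $C_a$ onto $C_a^*$ and moves only $t_j$ vertices. Put $v_i'=v_{\pi(i)}$. Since $\|\boldsymbol v'-\boldsymbol v\|\le4\sqrt{Kt_j}$,

$$\|\boldsymbol z-\boldsymbol v'\|=O(\eta_{j+1}\sqrt n).\tag{9}$$

Sorting two vectors does not increase their Euclidean distance. So the mean of each run of $\boldsymbol z$ is within $O(\eta_{j+1})$ of the corresponding sorted community value. At the chosen split, the two community values therefore differ by at least $1/(3K)$.

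Let $U$ be the upper side of the split part $C_a$. Let $U'$ consist of the $|U|$ vertices of $C_a$ with the largest values of $\boldsymbol v'$. Then $\pi(U')$ is a union of true communities.

Pair the vertices $i\in U\setminus U'$ with the vertices $i'\in U'\setminus U$. In each pair, $z_i\ge z_{i'}$ and $v'_{i'}-v'_i\ge1/(3K)$, so

$$|z_i-v_i'|+|z_{i'}-v'_{i'}|\ge1/(3K).$$

By (9), there are $O(\eta_{j+1}^2n)$ pairs. Splitting $C_a^*$ along $\pi(U')$ gives $t_{j+1}\le t_j+|U\triangle U'|=O(\eta_{j+1}^2n)$. This completes the induction. After $K-1$ rounds, the sets $C_a^*$ are the true communities. ∎

Stage 2 is a version of the generalized power method. The following contraction argument follows Wang et al. (2020; 2021).

**Lemma 6.** *Assume (7). If a labeling differs from $\boldsymbol H^*$ at $t$ vertices, then after one iteration of Stage 2 the number of differences is at most*

$$\frac8{\gamma^2}\Big(\frac{\alpha^2t}n+\frac{c_1^2}{\log n}\Big)t.$$

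*Proof.* Let $\boldsymbol H$ be the labeling and put $\boldsymbol D=\boldsymbol H-\boldsymbol H^*$. If vertex $i$ receives a wrong label, then two entries in row $i$ of $\boldsymbol A\boldsymbol D$ differ by at least $\gamma\log n$. That row has squared norm at least $\gamma^2\log^2(n)/2$.

On the other hand, each row of $(\mathbb E\boldsymbol A)\boldsymbol D$ has norm at most $\sqrt2pt$, and $\|\boldsymbol D\|_F^2=2t$. Hence

$$\|\boldsymbol A\boldsymbol D\|_F^2\le4np^2t^2+4c_1^2t\log n.$$

Dividing by $\gamma^2\log^2(n)/2$ proves the claim. ∎

## 5. Proofs of Main Results

**Proof of Theorem 2.** Use Proposition 2 and Lemma 2 with parameter $\varepsilon/4$, and let $\kappa$ be their constant. Put

$$\zeta=n^{-\kappa},\qquad b=\lfloor n^{\kappa/3}\rfloor,\qquad J=\lceil4/\kappa\rceil,\qquad\theta=\frac1{2b^2}.$$

Let $k$ be the least positive integer with $\delta^k\le\theta/2$. Since $\delta\le1/2$, we have $k=O(\log n)$. For large $n$,

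$$b^J\ge n,\qquad2k\zeta\le\theta/2,\qquad\delta^k>\delta\theta/2\ge n^{-2}.$$

By Lemma 2, compute a normalized $\boldsymbol X_0$ with $\|\boldsymbol X_0-\boldsymbol W^k\|\le\theta/2$. For $j=0,\dots,J-1$, apply Lemma 3 to $\boldsymbol X_j$ to obtain $\boldsymbol P_j$, and set $\boldsymbol X_{j+1}=\mathrm{Sp}(\boldsymbol P_j)$. The map $\mathrm{Sp}$ creates no new nonzero entries, so $\boldsymbol X_j$ is block diagonal at level $j$. In particular, $\boldsymbol X_J$ is diagonal and we can read off its norm.

*Case 1: $\|\boldsymbol X_J\|<\theta$.* Lemma 3(i) gives

$$\|\boldsymbol X_j\|\le\sqrt{2(\|\boldsymbol X_{j+1}\|+\zeta)}+b^{-1/2}.$$

Since $\theta,\zeta\le1/b$, implication (3) yields $\|\boldsymbol X_0\|\le5b^{-2^{-J}}$. Put $c=1/\lceil2^{J+3}/\kappa\rceil$. As $\boldsymbol W$ is symmetric, for large $n$,

$$\|\boldsymbol W\|^k=\|\boldsymbol W^k\|\le6b^{-2^{-J}}\le n^{-2c}\le\delta^{ck}.$$

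The algorithm reports that $\|\boldsymbol W\|\le\delta^c$.

*Case 2: $\|\boldsymbol X_J\|\ge\theta$.* Some coordinate vector $\boldsymbol y_J$ satisfies $\|\boldsymbol X_J\boldsymbol y_J\|\ge\theta\|\boldsymbol y_J\|$. Suppose that $\boldsymbol y_{j+1}\ne\boldsymbol 0$ satisfies the same inequality for $\boldsymbol X_{j+1}$. Then $\|\boldsymbol P_j\boldsymbol y_{j+1}\|\ge(\theta/2)\|\boldsymbol y_{j+1}\|$. Lemma 3(ii) gives $\boldsymbol y_j\ne\boldsymbol 0$ with

$$\|\boldsymbol X_j\boldsymbol y_j\|^2\ge\frac\theta{2b^2}\|\boldsymbol y_j\|^2=\theta^2\|\boldsymbol y_j\|^2.$$

After $J$ steps we obtain $\boldsymbol y_0$ with $\|\boldsymbol W^k\boldsymbol y_0\|\ge(\theta/2)\|\boldsymbol y_0\|\ge\delta^k\|\boldsymbol y_0\|$. Hence one of the power iterates $\boldsymbol y=\boldsymbol W^i\boldsymbol y_0$, with $0\le i<k$, is nonzero and satisfies $\|\boldsymbol W\boldsymbol y\|\ge\delta\|\boldsymbol y\|$. The algorithm returns it.

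The matrices $\boldsymbol X_j$ and $\boldsymbol P_j$ have numerators and common denominators of $O(\log n)$ bits. The vectors result from $O(\log n)$ matrix–vector products, so their entries have $O(\log^2n)$ bits. Since $J$ is constant, the total time is $\tilde O(mn^{\varepsilon/4}+n^{1+3\varepsilon/4})=O((m+n)n^\varepsilon)$. ∎

**Proof of Corollary 1.** We replace the dense matrix $\boldsymbol T$ by a sparse one. Let $n'$ be the power of two in $[n,2n)$. The matrix $\boldsymbol E_{n'}/n'$ is a product of $\log_2n'$ normalized matrices, each of which averages the pairs of indices that differ only in one given bit. Apply Lemma 2 to this product with parameter $\varepsilon/4$, symmetrize the result, and keep its leading $n\times n$ submatrix. This gives a symmetric normalized $\boldsymbol G$ with $O(n^{1+\varepsilon/4})$ nonzero entries and

$$\|\boldsymbol G-\boldsymbol E_n/n'\|\le n^{-\Omega(1)}.$$

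Let $\circ$ denote the entrywise product, and put

$$\boldsymbol W=(\boldsymbol A-n'\,\boldsymbol T\circ\boldsymbol G)/\Lambda.$$

This matrix is symmetric. It is normalized because $n'|T_{ij}|\le2Kd$. The difference $\Lambda\boldsymbol W-(\boldsymbol A-\boldsymbol T)$ equals $n'\,\boldsymbol T\circ(\boldsymbol E_n/n'-\boldsymbol G)$. It is a sum of at most $K^2$ zero-padded submatrices of $\boldsymbol E_n/n'-\boldsymbol G$, each multiplied by a number of magnitude at most $2Kd$. For large $n$, its norm is therefore at most $2K^3d\,n^{-\Omega(1)}\le\delta\Lambda/2$.

Apply Theorem 2 to $\boldsymbol W$ with parameter $\varepsilon/4$. A returned vector satisfies (W). A reported bound gives $\|\boldsymbol A-\boldsymbol T\|\le(\delta^c+\delta/2)\Lambda$, which implies (B). The total time is $O((m+n)n^\varepsilon)$. ∎

**Proof of Theorem 1.** (a) The algorithm makes at most $K$ calls to $\mathrm{Test}$, and its other steps take $\tilde O(m+n)$ time. The comparison with $\delta^c$ can be made exactly because $1/c$ is a fixed integer. If a labeling is returned, then outcome (B) and the checks in Stage 3 establish the hypotheses of Lemma 4, with $\rho=\hat q$ and $\tau=\hat p-\hat q$.

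(b) Assume (7), so that $m=O(n\log n)$. By Proposition 3, Stage 1 leaves $o(n)$ errors after a suitable permutation of the columns of $\boldsymbol H^*$. By Lemma 6, for large $n$ each iteration of Stage 2 at least halves their number. Stage 2 therefore ends at $\boldsymbol H^*$.

It remains to show that Stage 3 accepts. Put $\boldsymbol Z=\boldsymbol H^*\boldsymbol H^{*T}$ and $\boldsymbol\Xi=\boldsymbol A-\mathbb E\boldsymbol A$. Both $\boldsymbol Z$ and $\boldsymbol E_n$ are positive semidefinite with trace $n$. Hence

$$|\hat p-p|=\frac{|\langle\boldsymbol\Xi,\boldsymbol Z\rangle|}{ns}\le\frac{\|\boldsymbol\Xi\|}s,\qquad|\hat q-q|=\frac{|\langle\boldsymbol\Xi,\boldsymbol E_n-\boldsymbol Z\rangle|}{n(n-s)}\le\frac{2\|\boldsymbol\Xi\|}{n-s}.$$

In particular, $\hat p>\hat q$ for large $n$. Since $\|\boldsymbol Z\|=s$ and $\|\boldsymbol E_n-\boldsymbol Z\|=n-s$, the matrix $\boldsymbol T$ of Stage 3 satisfies

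$$\|\boldsymbol A-\boldsymbol T\|\le4\|\boldsymbol\Xi\|\le4c_1\sqrt{\log n}<\delta\Lambda/2.$$

Outcome (W) is thus impossible, and the test ends in (B). Finally, $2(2K+1)\delta^c\Lambda=o(\log n)$, whereas $\mu(\boldsymbol H^*)\ge\gamma\log n$. All checks pass for large $n$, and Lemma 5 gives the stated probability. ∎

## 6. Concluding Remarks

In the logarithmic-degree symmetric SBM with a fixed number of communities, the ML partition can be found and proved optimal in deterministic time $\tilde O(n^{1+\varepsilon})$, for all parameters strictly above the information-theoretic limit. Thus neither certification nor determinism raises the infimum of the achievable time exponents.

The result is asymptotic. Our constant $c$ is doubly exponentially small in $1/\varepsilon$, so the algorithm is not practical as stated, and we report no experiments. Two questions remain open. The first is whether the factor $n^\varepsilon$ can be replaced by a power of $\log n$. The second is whether $\delta^c$ in Theorem 2 can be improved to $O(\delta)$. A bound of that strength would be relevant to dense block models at their threshold, where the signal exceeds the noise only by a factor of order $\sqrt{\log n}$.

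## Appendix

### A. Proof of the Technical Result in Section 3

**Proof of Lemma 1.** Put $r=\lceil\log_2(3n)\rceil$ and $L=(4r+1)R$. We fix the signs one at a time. For polynomial $i$, let $f_i$ be the sum of the monomials whose variables are all fixed, and let $u_i$ be the number of its other monomials. Define

$$\Phi=\sum_i(f_i^2+Lu_i)^r.$$

Initially $\Phi\le3n(LN)^r$.

Consider the next variable $\xi_e$ and one polynomial, whose index we omit. Fixing $\xi_e$ completes $t\le R$ monomials. It replaces $(f,u)$ by $(f+\xi_ez,\,u-t)$, where $z$ is already known and $|z|\le t$.

Put $a=f^2+z^2+L(u-t)$, so that $a\ge f^2$. Using $\binom r{2j}\le\binom rjr^j$, the average of the new summand over the two choices of sign is

$$\sum_{0\le j\le r/2}\binom r{2j}a^{r-2j}(2fz)^{2j}\le\sum_{j=0}^r\binom rja^{r-j}(4rz^2)^j=(a+4rz^2)^r.$$

Since $(4r+1)z^2\le Lt$, this is at most $(f^2+Lu)^r$. Summing over the polynomials shows that some choice of $\xi_e$ does not increase $\Phi$, and we make that choice.

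At the end, $f_i^{2r}\le3n(LN)^r$ for every $i$, so $f_i^2\le2LN=O(NR\log n)$. Each choice involves only the polynomials that contain $\xi_e$, and all integers have $O(\log^2n)$ bits. This gives the time bound. ∎

### B. Proof of the Technical Result in Section 4

**Proof of Lemma 5.** Theorem 5.2 of Lei & Rinaldo (2015) states the following. Suppose a graph has independent edges with probabilities at most $\bar d/n$, where $\bar d\ge c_0\log n$ and $c_0>0$. Then for every $r>0$, we have $\|\boldsymbol A-\mathbb E\boldsymbol A\|\le C(r,c_0)\sqrt{\bar d}$ with probability at least $1-n^{-r}$. Diagonal entries change this norm by at most one. Taking $\bar d=\alpha\log n$ gives the first bound in (7).

Each of the $n(K-1)$ differences in the definition of $\mu(\boldsymbol H^*)$ is distributed as $X-Y$, where $X\sim\mathrm{Bin}(s,p)$ and $Y\sim\mathrm{Bin}(s,q)$ are independent. With $\psi=\frac12\log(\alpha/\beta)$, Markov's inequality gives

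$$\begin{aligned}\mathbb P(X-Y\le\gamma\log n)&\le\exp\big(\psi\gamma\log n+sp(e^{-\psi}-1)+sq(e^\psi-1)\big)\\&=n^{\psi\gamma-(\sqrt\alpha-\sqrt\beta)^2/K}.\end{aligned}$$

For sufficiently small $\gamma>0$, the exponent is less than $-1$. A union bound gives the second bound in (7).

Finally, each row sum $d_i$ satisfies $\mathbb Ee^{d_i}\le n^{(e-1)\alpha}$. With $c_2=2\alpha+2$, we obtain $\mathbb P(d_i>c_2\log n)\le n^{-2}$. A union bound over the rows gives the third bound. ∎
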